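# A Short Proof That a Two Hidden Unit ReLU Network Has No Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Luo and Lee (2018) proved that a ReLU network with two unit-norm hidden units, Gaussian input and an orthonormal teacher has no spurious local minima, and that each of its non-optimal critical points has a direction of negative curvature. We give a short, elementary proof that does not locate the critical points. In the plane of the teacher, a triangle inequality forces student and teacher weights to alternate around the circle. Outside that plane, the Lagrange conditions directly supply a direction of negative curvature. One more lemma extends the theorem to teachers at any acute angle.

## 1 Introduction

Neural networks are trained by local search on non-convex losses, so it is natural to ask when every local minimum is global. A standard test case is a "student" network $\sum_{j=1}^K\sigma(w_j^Tx)$, with $\sigma(t)=\max(0,t)$, fitted on Gaussian inputs to a "teacher" of the same form. Tian (2017) analyzed $K=1$ and conjectured that $K=2$ has no spurious local minima. Safran and Shamir (2018) showed that such minima do occur for $6\le K\le 20$.

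Wu et al. (2018) settled $K=2$ for unit-norm students and orthonormal teachers. In the teacher plane, they find all critical points through seven quadrant cases and evaluate the Hessian at each non-optimal one. Outside the plane, they use a chain of fourteen lemmas to reduce to three dimensions, analyze a transcendental system and estimate the Hessian at its solutions.

In this paper we prove the same theorem from two observations. In the plane, the difference of the two stationarity equations is a sum of two terms, each with the sign of the orientation of a triangle. This leaves only coincident or alternating weights, which take a few lines each. Outside the plane, the $2\times2$ matrix of Lagrange multipliers has a null vector, which cancels every term of the Hessian that could be positive. This replaces all fourteen lemmas with one paragraph.

Section 2 reviews earlier work, and Section 3 computes the derivatives of the loss. The theorem is stated in Section 4 and proved in Section 5. Section 6 treats acute teacher angles and is not needed for the main result. Section 7 concludes.

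## 2 Related Work

**Two Hidden Units:** To our knowledge, the only earlier proof of Theorem 4.1 is that of Wu et al. (2018). We keep their division into a planar and a non-planar case, and their polar coordinates. The estimate in Case 3 of Section 5.2 is essentially their Lemma B.2, and we prove it directly. For the unconstrained loss, Tian (2017) excluded planar critical points with distinct students both inside or both outside the teachers' cone, conditionally on a numerically checked inequality. Lemma 5.1 is an unconditional analogue for unit-norm weights. Li et al. (2026) classified the unconstrained critical points with nonzero weights for teacher angles in $(0,\pi/2]$, again through a three-dimensional reduction and a symmetry lemma. Their classification does not imply Theorem 4.1, since a constrained critical point may have a nonzero radial derivative.

**Wider Networks:** With trainable nonnegative output weights, Zimmermann et al. (2026) show that the active students at a local minimum lie in the span of the teachers. Their planar arguments also exploit the arrangement of student and teacher directions on the circle. Pulling apart two coincident units, as in Case 1 of Section 5.2, is a classical way to find negative curvature (Fukumizu and Amari, 2000; Safran et al., 2021).

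**Non-Convex Optimization:** The idea of testing a multiplier matrix with a rank-one direction orthogonal to all current weights comes from low-rank semidefinite programming (Journée et al., 2010; Boumal et al., 2016). We use such a direction in Section 5.3. Wu et al. also combine their landscape theorem with the saddle-avoidance results of Lee et al. (2017) to study manifold gradient descent. We do not revisit that application.

## 3 Preliminaries

Let $x$ be standard normal in $\mathbf R^n$, $n\ge2$, and let $F(x;W)=\sigma(w_1^Tx)+\sigma(w_2^Tx)$. The teachers $w_1^*,w_2^*$ are unit vectors at angle $\alpha\in(0,\pi/2]$, and they span a plane $P$. We study

$$L(W)=\tfrac12\,\mathbf E\big[(F(x;W)-F(x;W^*))^2\big]\qquad\text{on}\qquad \mathcal R=\{\|w_1\|=\|w_2\|=1\}.$$

For unit vectors $u,v$ at angle $\theta$, integration in polar coordinates gives the formula of Cho and Saul (2009):

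$$2\pi\,\mathbf E[\sigma(u^Tx)\sigma(v^Tx)]=2\int_0^{\pi-\theta}\sin t\,\sin(t+\theta)\,dt=\sin\theta+(\pi-\theta)\cos\theta=:k(\cos\theta).$$

The function $k$ is $C^1$ on $[-1,1]$ with $k'(\cos\theta)=\pi-\theta$, and $k''(\cos\theta)=1/\sin\theta$ for $0<\theta<\pi$. Up to an additive constant, $2\pi L$ equals

$$f(W)=k(w_1^Tw_2)-\sum_{i,j}k(w_i^Tw_j^*),\tag{1}$$

where all indices range over $\{1,2\}$. The objective of Wu et al. is $1+f/\pi$.

Let $\gamma\in[0,\pi]$ be the angle between $w_1$ and $w_2$, and let $\theta_{ij}\in[0,\pi]$ be the angle between $w_i$ and $w_j^*$. The following computation is standard (compare Safran and Shamir, 2018).

**Lemma 3.1.** *The function $f$ is $C^2$ on $\mathcal R$. At a critical point there are $\lambda_1,\lambda_2\in\mathbf R$ such that*

$$M_{i1}w_1+M_{i2}w_2=\sum_j(\pi-\theta_{ij})\,w_j^*\quad(i=1,2),\qquad M=\begin{pmatrix}\lambda_1&\pi-\gamma\\ \pi-\gamma&\lambda_2\end{pmatrix}.\tag{2}$$

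*The manifold Hessian there, in a direction $(z_1,z_2)$ with $z_i\perp w_i$, is*

$$H(z_1,z_2)=\sum_{i,l}M_{il}\,z_i^Tz_l+\frac{(z_1^Tw_2+z_2^Tw_1)^2}{\sin\gamma}-\sum_{i,j}\frac{(z_i^Tw_j^*)^2}{\sin\theta_{ij}}.\tag{3}$$

*A fraction with zero denominator also has zero numerator, and is read as $0$.*

*Proof.* Let $\rho$ be one of the inner products in (1), written in local coordinates on $\mathcal R$. Then $\nabla(k\circ\rho)=k'(\rho)\nabla\rho$ everywhere, and where $|\rho|<1$,

$$\nabla^2(k\circ\rho)=k'(\rho)\nabla^2\rho+\frac{\nabla\rho\,\nabla\rho^T}{\sqrt{1-\rho^2}}.$$

For unit vectors $u,v$ and $z\perp u$ we have $|z^Tv|\le\|z\|\sqrt{1-(u^Tv)^2}$. Hence $\nabla\rho=O(\sqrt{1-\rho^2})$, and the fraction tends to $0$ as $|\rho|\to1$. At a point where $|\rho|=1$, the smooth factor $\nabla\rho$ vanishes and $k'(\rho)$ is continuous, so their product has derivative $k'(\rho)\nabla^2\rho$. Thus $f$ is $C^2$.

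Equation (2) is the Lagrange condition $\partial f/\partial w_i=-\lambda_iw_i$. For (3), differentiate twice along the great circles with $\dot w_i=z_i$ and $\ddot w_i=-\|z_i\|^2w_i$. The terms containing $k'$ add up to $\lambda_1\|z_1\|^2+\lambda_2\|z_2\|^2+2(\pi-\gamma)z_1^Tz_2$, and the other terms are the fractions in (3). □

## 4 Main Result and Proof Sketch

Call a critical point a *strict saddle* if $H(z_1,z_2)<0$ for some tangent direction. This definition allows local maximizers.

**Theorem 4.1** (Wu et al., 2018). *Let $w_1^*,w_2^*$ be orthonormal. Every critical point of $f$ on $\mathcal R$, other than the global minimizers $(w_1^*,w_2^*)$ and $(w_2^*,w_1^*)$, is a strict saddle. In particular, all local minimizers are global, and all saddle points and local maximizers have a direction of negative curvature.*

We first consider students in the teacher plane.

**Proposition 4.2.** *Let $\alpha=\pi/2$. A critical point with $w_1,w_2\in P$ and $\{w_1,w_2\}\ne\{w_1^*,w_2^*\}$ is a strict saddle.*

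If the students coincide, we pull them apart. Otherwise we show that exactly one of them lies between the teachers. The other must then lie in the opposite quadrant, and rotating it gives negative curvature.

**Proposition 4.3.** *A critical point with $w_1\notin P$ or $w_2\notin P$ is a strict saddle.*

Here we move both students orthogonally to their own span, with speeds proportional to their signed heights above $P$.

*Proof of Theorem 4.1.* The two listed points have $L=0$, so they are global minimizers. By the two propositions, every other critical point is a strict saddle, and hence not a local minimizer. The two listed points are therefore strict minimizers, so neither is a saddle point or a local maximizer. □

## 5 Proofs

### 5.1 Why the Weights Must Alternate

Suppose $w_1,w_2\in P$. Give the teachers polar angles $0,\alpha$ and the students polar angles $\theta_1,\theta_2$. The function $\phi(t)=-\frac{d}{dt}k(\cos t)$ is odd and $2\pi$-periodic, and

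$$\phi(t)=(\pi-t)\sin t\qquad(0\le t\le\pi).$$

Differentiating (1) in $\theta_1$ and $\theta_2$ shows that a critical point satisfies

$$\phi(\theta_1)+\phi(\theta_1-\alpha)+\phi(\theta_2-\theta_1)=0,\tag{4}$$

$$\phi(\theta_2)+\phi(\theta_2-\alpha)-\phi(\theta_2-\theta_1)=0.\tag{5}$$

**Lemma 5.1.** *At a critical point with $w_1,w_2\in P$ and $w_1\neq w_2$, either $\{w_1,w_2\}=\{w_1^*,w_2^*\}$, or the four vectors are distinct and students and teachers alternate around the circle.*

*Proof.* Subtracting (5) from (4) gives $D(0)+D(\alpha)=0$, where

$$D(y)=\phi(\theta_1-y)+\phi(\theta_2-\theta_1)+\phi(y-\theta_2).$$

Suppose $y,\theta_1,\theta_2$ are distinct points of the circle in counterclockwise order. Then $D(y)=\phi(a)+\phi(b)+\phi(c)$, where $0<a\le b\le c$ are the three arcs between them and $a+b+c=2\pi$. Both $\phi(a)$ and $\phi(b)$ are positive. If $c\le\pi$, then $\phi(c)\ge0$. If $c>\pi$, then

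$$-\phi(c)=\phi(a+b)\le(\pi-a-b)(\sin a+\sin b)<\phi(a)+\phi(b).$$

In both cases $D(y)>0$. Since $\phi$ is odd, $D(y)<0$ for clockwise order, and $D(\theta_1)=D(\theta_2)=0$.

So $D$ vanishes at the students, is positive on one open arc between them, and is negative on the other. As $D(0)+D(\alpha)=0$, either both teachers coincide with students, or there is one teacher on each open arc. □

### 5.2 Critical Points in the Teacher Plane

*Proof of Proposition 4.2.* Only Case 3 uses $\alpha=\pi/2$. The rest of the proof holds for all $\alpha\in(0,\pi/2]$.

**Case 1: $w_1=w_2$.** The inner product of (2) with $w_i$ gives $\lambda_i+\pi=\sum_j(\pi-\theta_{ij})\cos\theta_{ij}<2\pi$. For a unit vector $z\perp w_1$, formula (3) then gives

$$H(z,-z)\le\lambda_1+\lambda_2-2\pi<0.$$

In the remaining cases $w_1\ne w_2$, so the weights alternate by Lemma 5.1. Label the students so that $0<\theta_1<\alpha<\theta_2<2\pi$. Reflection in the bisector of the teachers preserves $f$ and replaces $\theta_2-\theta_1$ by $2\pi-(\theta_2-\theta_1)$. We may therefore assume $\theta_2-\theta_1=\gamma\le\pi$.

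**Case 2: $\theta_2>\pi$.** Here $\theta_{22}=\theta_2-\alpha$, so $\pi/2<\theta_{22}<\gamma\le\pi$. The inner product of (2), for $i=2$, with $w_2^*$ gives

$$\lambda_2\cos\theta_{22}=(\pi-\theta_{21})\cos\alpha+(\pi-\theta_{22})-(\pi-\gamma)\cos\theta_{12}\ \ge\ \gamma-\theta_{22}>0.$$

Hence $\lambda_2<0$. Also $\sin\gamma<\sin\theta_{22}$. For a unit vector $z\in P$ orthogonal to $w_2$, formula (3) gives

$$H(0,z)=\lambda_2+\sin\gamma-\sin\theta_{21}-\sin\theta_{22}<0.$$

**Case 3: $\theta_2\le\pi$.** Put $s=\theta_1$ and $r=\theta_2-\pi/2$, both in $(0,\pi/2]$. Adding (4) and (5) gives

$$\left(\tfrac\pi2+s\right)\cos s-(\pi-s)\sin s=\tfrac\pi2\sin r+\left(\tfrac\pi2-r\right)(\sin r+\cos r).$$

On $[0,\pi/2]$ we have $\frac\pi2\sin t\ge t$ and $\sin t+\cos t\ge1$. So the left side is less than $(\frac\pi2+s)-s=\frac\pi2$, while the right side is at least $r+(\frac\pi2-r)=\frac\pi2$. This case cannot occur. □

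### 5.3 Critical Points Outside the Teacher Plane

*Proof of Proposition 4.3.* Choose $u\perp P$ such that $\xi=(u^Tw_1,\,u^Tw_2)^T\neq0$. Taking inner products of (2) with $u$ gives $M\xi=0$. The span of $w_1,w_2$ has dimension at most two and differs from $P$, so it does not contain $P$. Hence some unit vector $e$ is orthogonal to both students but not to both teachers. Take $z_i=\xi_ie$ in (3). The first term is $\xi^TM\xi=0$, and the second vanishes because $e\perp w_1,w_2$. What remains is

$$H(\xi_1e,\xi_2e)=-\sum_{i,j}\frac{\xi_i^2\,(e^Tw_j^*)^2}{\sin\theta_{ij}},$$

which is negative because at least one numerator is nonzero. □

The proof of Theorem 4.1 is now complete.

## 6 Extension to Non-Orthogonal $W^*$

For an acute teacher angle, Wu et al. (2018) describe the critical points only partially. In our argument, only Case 3 needs a replacement.

**Lemma 6.1.** *For $0<\alpha\le\pi/2$, equations (4) and (5) have no solution with $0<\theta_1<\alpha<\theta_2\le\pi$.*

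*Proof.* Put $s=\theta_1$, $b=\alpha-\theta_1$ and $r=\theta_2-\alpha$. These are positive, $\gamma=b+r$, and $s+\gamma\le\pi$. The equations become

$$\phi(s)=\phi(b)-\phi(b+r),\qquad \phi(r)=\phi(\gamma)-\phi(\gamma+s).\tag{6}$$

In particular, $\phi(b)>\phi(\gamma)\ge\phi(r)$. Since $\log\phi(t)=\log(\pi-t)+\log\sin t$ is concave on $(0,\pi)$, we have $\phi>\phi(\gamma)$ on $[b,\gamma)$. Hence $r<b$. Also $s<\gamma$, since otherwise $b<\gamma\le s<\pi/2$ and $\phi(s)+\phi(\gamma)>\pi\sin b>\phi(b)$, contrary to (6).

For $0<p<q$ with $p+q\le\pi$, we have

$$\phi(p)+\phi(p+q)-\phi(q)=(\pi-p-q)\big(\sin p+\sin(p+q)-\sin q\big)+(q\sin p-p\sin q)>0,$$

because $\sin q\le\sin p+\sin(p+q)$ and $\sin t/t$ is strictly decreasing on $(0,\pi)$. By (6), the choice $(p,q)=(r,b)$ gives $\phi(r)>\phi(s)$, and the choice $(p,q)=(s,\gamma)$ gives $\phi(s)>\phi(r)$. This is a contradiction. □

Using Lemma 6.1 in place of Case 3 proves the following.

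**Theorem 6.2.** *The conclusions of Theorem 4.1 hold for unit teachers at any angle $\alpha\in(0,\pi/2]$.*

## 7 Conclusion and Future Work

The strict saddle property for two unit-norm ReLU units follows from the cyclic order of the weights in the teacher plane and from a null vector of the multiplier matrix outside it. We leave obtuse teacher angles open. The proofs of Lemma 5.1, Case 1 and Proposition 4.3 work for every $\alpha\in(0,\pi)$, so only alternating planar configurations remain to be understood there.
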